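# A TURNPIKE THEOREM FOR GENERAL UTILITY FUNCTIONS AND MOST HORIZONS IN JUMP-DIFFUSION MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We maximize the expected utility of terminal wealth in a jump-diffusion market with constant coefficients, a positive interest rate, a nondegenerate Brownian part and square integrable jumps. The invested fractions lie in a compact convex set which contains the bond portfolio and in which a unique risky portfolio has the highest mean return. The utility function is differentiable, strictly increasing and strictly concave, and is otherwise arbitrary. Fix a tolerance and an initial period. We prove that for all horizons up to $S$, apart from $O(\log S)$ intervals of length one, the optimal strategy is on this period within the tolerance of the constant portfolio of some CRRA investor. The bound is uniform over all utility functions and initial wealths, and its order is sharp. The risk aversion of the CRRA investor may vary with the horizon, and we give a formula for it which is valid outside a set of density zero. It follows that a strategy which is optimal for all horizons has constant fractions.

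AMS 2020 Classification: 91G10, 93E20, 60G51

## 1. INTRODUCTION

When returns are independent and stationary, an investor with constant relative risk aversion (CRRA) keeps constant fractions of her wealth in the stocks. Bäuerle and Rieder (2012) asked whether any other investor does so. With their continuous-time version of Howard's improvement algorithm they showed that the answer is no for one stock whose jumps are upwards and small compared with its excess drift. Here we show that for distant horizons *every* investor begins with almost constant fractions, unless her horizon belongs to a very thin set. We work with a multi-asset version of their market without short sales. We assume a positive interest rate, a nondegenerate Brownian part, square integrable jumps, and a compact convex constraint set with a unique portfolio of highest mean return. For a given tolerance and initial period, the exceptional horizons in $[S,2S]$ fit into a bounded number of unit intervals. The bound depends neither on $S$ nor on the utility function or the initial wealth.

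Statements of this kind are called *turnpike theorems*. They start with Mossin (1968). For discrete time see Hakansson (1974) and Huberman and Ross (1983), and for continuous time see Cox and Huang (1992), Dybvig, Rogers and Back (1999) and Bian and Zheng (2015). The closest result is due to Guasoni, Kardaras, Robertson and Xing (2014). It covers incomplete Lévy markets and assumes $x^RU'(x)\to1$ as $x\to\infty$. To our knowledge, the theorems in this literature all require that the utility function resemble one fixed CRRA function at large wealth, and they obtain one fixed limit portfolio. We impose no condition at infinity. In return the comparison portfolio may move with the horizon, and some horizons have to be left out.

The idea of the proof is as follows. We weight the scenarios by optimal wealth times marginal utility, as in Kramkov and Sîrbu (2006) and Guasoni et al. (2014). If the growth rate of the optimal wealth is almost deterministic under this measure, martingale arguments force almost constant fractions from the start. If two different growth rates carry weight, then the logarithm of the marginal value has a convex kink as a function of the horizon, and such kinks are rare. This second part is modelled on the variational formula of Lax (1957) for conservation laws, whose shocks correspond to our exceptional horizons; see Gallay and Scheel (2023) for the viscous case. The comparison of dyadic time scales is borrowed from Newman (1995).

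Section 2 contains the model and the facts we need about optimal strategies. In Section 3 we state and prove the main results. In Section 4 we treat strategies which are optimal for all horizons, give a condition under which there are no exceptions, and show that the logarithmic bound is sharp. Two routine proofs are deferred to the Appendix.

## 2. THE MODEL

Let $W$ be a $d$-dimensional Brownian motion. Let $\tilde N$ be an independent compensated Poisson random measure with Lévy measure $\nu$ on $(-1,\infty)^d$, and let $(\mathcal F_t)$ be the augmented filtration generated by both. The bond has price $e^{rt}$. The stocks satisfy $dS^j_t=S^j_{t-}(r\,dt+dL^j_t)$, where

$$dL_t=\bar\mu\,dt+\sigma\,dW_t+\int z\,\tilde N(dt,dz)$$

and $\bar\mu\in\mathbb R^d$ is the vector of excess drifts. A strategy is a predictable process $\pi$ with values in a set $D\subset\mathbb R^d$. It gives the fractions of wealth held in the stocks. Throughout we assume:

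- **(A1)** $r>0$, the matrix $\sigma$ is invertible and $\int|z|^2\nu(dz)<\infty$.
- **(A2)** $D$ is compact and convex, $0\in D$, and $\min_{\pi\in D}(1+\pi\cdot z)>0$ for $\nu$-almost all $z$.
- **(A3)** The function $\pi\mapsto\pi\cdot\bar\mu$ has a unique maximizer $\pi_0$ on $D$, and $\pi_0\ne0$.

For $d=1$ and $D=[0,1]$, condition (A2) is automatic and (A3) means $\bar\mu>0$.

The wealth process with initial capital $x>0$ is $xX^\pi$, where

$$\log X^\pi_t=rt+\int_0^t\pi_s\cdot dL_s-\frac12\int_0^t|\sigma^\top\pi_s|^2ds+\sum_{s\le t}\big(\log(1+\pi_s\cdot\Delta L_s)-\pi_s\cdot\Delta L_s\big).\tag{2.1}$$

Sums of wealth processes are wealth processes because $D$ is convex. On bounded time intervals, and uniformly in $\pi$,

$$\mathbb E(X^\pi_t)^2\ \text{ is bounded and }\ \log X_t^\pi\ \text{ is bounded in probability.}\tag{2.2}$$

For the second statement, the Brownian part and the small jumps in (2.1) have bounded second moments, while (A2) controls the finitely many other jumps. Convergence of strategies in $P\otimes dt$-measure implies convergence of $X_t^\pi$ in $L^2$. Concavity of the logarithm in (2.1) gives

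$$X_t^{(\pi+\pi')/2}\ge\sqrt{X^\pi_tX^{\pi'}_t}\,\exp\Big(\frac18\int_0^t|\sigma^\top(\pi_s-\pi'_s)|^2ds\Big).\tag{2.3}$$

A *utility function* is a strictly increasing, strictly concave function $U\in C^1(0,\infty)$. The value function for the horizon $T$ is

$$J_T(x):=\sup_\pi\mathbb E\,U(xX^\pi_T).$$

The following lemma is proved in the Appendix.

**Lemma 2.1.** *$J_T$ is a utility function. There is an optimal strategy, unique up to $P\otimes dt$-null sets. Its wealth process $X$ satisfies*

$$\mathbb E[X^\pi_T\,U'(X_T)]\le J_T'(x)\quad\text{for all }\pi,\tag{2.4}$$

*with equality for the optimal $\pi$. For $s<t\le T$, conditionally on $\mathcal F_s$, the optimal strategy solves on $[s,t]$ the problem with utility function $J_{T-t}$ and initial wealth $X_s$. This problem has the value function $J_{T-s}$.*

We call $(X,Y)$ a *pair* if $X$ is a wealth process, $Y$ is positive and adapted, $X^\pi Y$ is a supermartingale for every $\pi$, and $XY$ is a martingale. By Lemma 2.1, the optimal wealth and any positive multiple of $J'_{T-t}(X_t)$ form a pair.

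The *measure* $Q$ of a pair has the density process $XY/(X_0Y_0)$ with respect to $P$. If $(X',Y')$ is a second pair, $R\ge0$ and $0<\theta\le1/(1+R)$, then

$$\frac{X'}X,\qquad\frac{Y'}Y\qquad\text{and}\qquad\Big(\Big(\frac{X'}X\Big)^R\,\frac{Y'}Y\Big)^\theta\qquad\text{are }Q\text{-supermartingales.}\tag{2.5}$$

For the first two this is Bayes' rule. The third is a concave nondecreasing function of them.

For $R\ge0$ let $u_R(x)=(x^{1-R}-1)/(1-R)$, with $u_1=\log$, and put

$$g_R(\pi):=r+\pi\cdot\bar\mu-\frac R2|\sigma^\top\pi|^2+\int\big(u_R(1+\pi\cdot z)-\pi\cdot z\big)\nu(dz).$$

This function is concave and upper semicontinuous, and it has a unique maximizer $\pi_R$ on $D$. The constant strategy $\pi_R$ is optimal for $u_R$ at every horizon. This is clear for $R=0$; see Karatzas and Kardaras (2007) for $R=1$ and Nutz (2012) otherwise. Write $X(R):=X^{\pi_R}$ and

$$H(R):=\log\mathbb E\,X_1(R)^{1-R}=(1-R)g_R(\pi_R),\qquad Y_t(R):=e^{-tH(R)}X_t(R)^{-R}.$$

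Then $(X(R),Y(R))$ is a pair. We denote its measure by $Q_R$ and put

$$v(R):=\mathbb E^{Q_R}\log X_1(R).$$

Note that $Q_1=P$. The bond is included as $R=\infty$, with $\pi_\infty:=0$, $v(\infty):=r$ and the pair

$$X_t(\infty):=e^{rt},\qquad Y_t(\infty):=e^{-rt}\mathcal E(-\sigma^{-1}\bar\mu\cdot W)_t .$$

For a pair with $X_0=Y_0=1$ and for $R<\infty$ define

$$\Lambda_t(R):=R\log X_t+\log Y_t+tH(R).$$

By (2.5), for $0<\theta\le1/(1+R)$,

$$e^{-\theta\Lambda(R)}\text{ is a }Q\text{-supermartingale and }e^{\theta\Lambda(R)}\text{ is a }Q_R\text{-supermartingale.}\tag{2.6}$$

The next lemma is also proved in the Appendix.

**Lemma 2.2.**

a) *The map $R\mapsto\pi_R$ is continuous on $[0,\infty]$. For $R<\infty$ we have $\pi_R\neq0$, and the law of $X_t(R)$, $t>0$, has support $(0,\infty)$.*

b) *The function $v$ is continuous and strictly decreasing on $[0,\infty]$, and $H'=-v$. For each $b<\infty$ there is a $\kappa>0$ such that*
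$$H(R')\ge H(R)-v(R)(R'-R)+\kappa(R'-R)^2,\qquad R,R'\in[0,b].$$

c) *Under $Q_R$ the process $\log X(R)$ is a Lévy process. Its variance at time $1$ is bounded for $R\in[0,b]$.*

d) *The function $\ell(R):=Rv(R)+H(R)$ extends continuously to $[0,\infty]$.*

We will often use an elementary fact: if $Z_i\ge0$ have means at most $1$ and $(1-Z_i)^+\to0$ in probability, then the mean of $|Z_i-1|$ tends to $0$. The underlying measure may depend on $i$.

**Lemma 2.3.** *Let $R\in[0,\infty]$ and $t>0$, and let $\pi^i$ be strategies. Put $Z_i:=X^{\pi^i}_t/X_t(R)$ and suppose that $(1-Z_i)^+\to0$ in $P$-probability. Then $Z_i\to1$ in $P$-probability and $\mathbb E\int_0^t|\pi^i_s-\pi_R|ds\to0$.*

*Proof.* The measures $Q_R$ and $P$ are equivalent on $\mathcal F_t$. By the definition of a pair and (2.3), both $Z_i$ and $\sqrt{Z_i}\exp(\frac18\int_0^t|\sigma^\top(\pi^i_s-\pi_R)|^2ds)$ have $Q_R$-mean at most $1$. Hence both tend to $1$ in probability. The claim follows since $\sigma$ is invertible and $D$ is bounded. $\square$

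## 3. OPTIMAL PORTFOLIOS FOR LONG HORIZONS

Let $\pi^T$ be the optimal strategy for the utility function $U$, the initial wealth $x$ and the horizon $T$. For $T\ge\tau>0$ we measure its distance from $\pi_R$ by

$$\Delta_\tau(T,R):=\mathbb E\int_0^\tau|\pi^T_t-\pi_R|\,dt .$$

Our main result is the following.

**Theorem 3.1.** *Assume (A1)–(A3) and let $\varepsilon,\tau>0$. There is a constant $C$, depending only on the market, $\varepsilon$ and $\tau$, such that for every utility function $U$, every $x>0$ and every $S\ge\tau$ the set*

$$\Big\{T\in[S,2S]:\ \min_{R\in[0,\infty]}\Delta_\tau(T,R)>\varepsilon\Big\}$$

*can be covered by $C$ intervals of length one. In particular, $O(\log S)$ such intervals cover all exceptional horizons in $[\tau,S]$.*

At the price of a larger exceptional set we can say which $R$ to take. Let $R^*(T)$ be any maximizer of the continuous function

$$\Psi_T(R):=\log U'\big(xe^{Tv(R)}\big)+T\ell(R),\qquad R\in[0,\infty].$$

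**Theorem 3.2.** *Assume (A1)–(A3) and let $\varepsilon,\tau>0$. The set of $T\in[S,2S]$ with $\Delta_\tau(T,R^*(T))>\varepsilon$ can be covered by intervals of total length $o(S)$ as $S\to\infty$, uniformly in $U$ and $x$.*

The proofs need some preparation. After a change of the time unit, and after replacing $U$ by $U(x\,\cdot)$, we may assume $\tau=x=1$. From now on $X$ is the optimal wealth for the horizon $T$,

$$Y_t:=\frac{J'_{T-t}(X_t)}{J_T'(1)},\qquad a(T):=\log J_T'(1),$$

and $Q$ is the measure of the pair $(X,Y)$. No constant below depends on $U$ or $T$.

Let $\rho:\mathbb R\to[0,\infty]$ be the inverse of $v$, extended by $\infty$ to the left of $r$ and by $0$ to the right of $v(0)$. Then

$$\rho_t:=\rho(t^{-1}\log X_t)$$

is the risk aversion which matches the growth rate observed up to time $t$. For a cutoff $b<\infty$ define

$$\Phi(t,y):=\min_{0\le R\le b}\big(Ry+tH(R)\big).$$

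The minimum is attained at $\rho(y/t)\wedge b$. Thus

$$\min_{0\le R\le b}\Lambda_t(R)=\Lambda_t(\rho_t\wedge b)=\log J'_{T-t}(X_t)+\Phi(t,\log X_t)-a(T).\tag{3.1}$$

We begin with a deterministic upper bound for this expression.

**Lemma 3.3.** *There is a constant $K=K(b)$ such that for $1\le t\le T$ and $y\ge tv(b)+K\sqrt t$,*

$$\log J'_{T-t}(e^y)+\Phi(t,y)\le a(T)+K\sqrt t .$$

*Proof.* Let $s^2$ bound the variances in Lemma 2.2 c). Put $K_0:=2s+\log4$ and $K:=(2b+1)K_0$. Let $y':=y-K_0\sqrt t$ and $R:=\rho(y'/t)\le b$. Then $tv(R)\le y'$ and $Rtv(R)=Ry'$.

By (2.5) and the inequalities of Markov and Chebyshev, with $Q_R$-probability at least $1/4$ we have

$$X_t\le4X_t(R),\qquad Y_t\le4Y_t(R),\qquad|\log X_t(R)-tv(R)|\le2s\sqrt t .$$

On this event $X_t\le e^y$. Since $J'_{T-t}$ is decreasing,

$$\log J'_{T-t}(e^y)-a(T)\le\log Y_t\le\log4-tH(R)-Ry'+2bs\sqrt t\le-\Phi(t,y)+K\sqrt t.\qquad\square$$

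Along most paths the bound is almost attained. This forces the growth rate to be almost the same on all time scales.

**Lemma 3.4.** *Let $\bar R<\infty$ and $\delta>0$. For every sufficiently large $b$ there is a $t_0$ with the following property. For $T\ge t_0$ there is an event of $Q$-probability greater than $1-\delta$ on which, for all $t\in\{T,T/2,T/4,\dots\}$ with $t\ge t_0$,*

(i) $\log X_t\ge rt-\sqrt t$,

(ii) $\log J'_{T-t}(X_t)+\Phi(t,\log X_t)\ge a(T)-\sqrt t$,

(iii) $|\rho_t\wedge\bar R-\rho_T\wedge\bar R|\le\delta$.

*Proof.* Take $b\ge\bar R+1$ with $v(b-1)<(v(\bar R)+r)/2$, and let $\theta=1/(1+b)$. For $s\in\{0,t/2\}$ consider the inequalities

$$\log\frac{X_t}{X_s}\ge r(t-s)-\sqrt t,\qquad\min_{0\le R\le b}\big(\Lambda_t(R)-\Lambda_s(R)\big)\ge-\sqrt t.\tag{3.2}$$

The first fails with $Q$-probability at most $e^{-\sqrt t}$, by (2.5) with $X'=X(\infty)$.

In the second, the function of $R$ is affine plus $(t-s)H$, and $H$ has Lipschitz constant $v(0)$. Its minimum is therefore within $v(0)$ of its minimum over a grid in $[0,b]$ of mesh at most $1/t$. By (2.6), the second inequality fails with probability at most $(bt+2)e^{-\theta(\sqrt t-v(0))}$.

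For large $t_0$ it follows that, with probability greater than $1-\delta$, (3.2) holds for all $t$ in question. We work on this event. The case $s=0$ gives (i) and (ii).

For (iii), let $t/2\ge t_0$ and suppose that $\rho_t\le\bar R$ or $\rho_{t/2}\le\bar R$. In the second case (3.2) yields

$$t^{-1}\log X_t\ge\tfrac12(v(\bar R)+r)-t^{-1/2}\ge v(b-1)$$

for large $t_0$. So $\rho_t\le b-1$ in both cases. For large $t_0$, Lemma 3.3 and (3.1) now give $\Lambda_t(\rho_t)\le K\sqrt t$. Lemma 2.2 b) and (3.2) imply

$$\frac{\kappa t}2\,(\rho_t-\rho_{t/2}\wedge b)^2\le\Lambda_{t/2}(\rho_t)-\Lambda_{t/2}(\rho_{t/2}\wedge b)\le(K+2)\sqrt t .$$

Hence $|\rho_t\wedge\bar R-\rho_{t/2}\wedge\bar R|\le Ct^{-1/4}$. This is trivially true when both $\rho_t$ and $\rho_{t/2}$ exceed $\bar R$. Summing over the dyadic times and enlarging $t_0$ proves (iii). $\square$

The next lemma describes what happens when the same wealth level is approached with a different horizon. It uses the assumption $r>0$.

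**Lemma 3.5.** *Let $0<R_1<R_2<\infty$. There are $c\in(0,\frac12)$ and $h_1>h_2$ such that the following holds for every $\gamma\in(0,c)$, every sufficiently large $b$, all sufficiently large $t$ and all $k\in[\gamma t,ct]$.*

a) *If $y\ge tv(R_1)$, then $y\ge(t+k)v(b)+K\sqrt{t+k}$ and $\Phi(t+k,y)\ge\Phi(t,y)+kh_1$.*

b) *If $rt-\sqrt t\le y\le tv(R_2)$, then $y\ge(t-k)v(b)+K\sqrt{t-k}$ and $\Phi(t-k,y)\ge\Phi(t,y)-kh_2$.*

*Proof.* Choose $R_1<R_1'<R_2'<R_2$ and put $h_l:=H(R_l')$. Then $h_1>h_2$, since $H'=-v<0$. Choose $c$ such that

$$v(R_1)\ge(1+c)v(R_1'),\qquad v(R_2)\le(1-c)v(R_2').$$

As $v(b)\to r>0$, every large $b$ satisfies $b>R_2$ and $(1-\gamma)v(b)<r$. This gives both lower bounds on $y$ for large $t$.

In a), the minimum which defines $\Phi(t+k,y)$ is attained at some $R\le R_1'$. Therefore $\Phi(t+k,y)\ge\Phi(t,y)+kH(R)\ge\Phi(t,y)+kh_1$. In b), the minimum which defines $\Phi(t-k,y)$ is attained at some $R\ge R_2'$, and we conclude in the same way. $\square$

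Next we show that a deterministic growth rate forces constant fractions. We consider sequences of problems $(U_i,T_i)$ and suppress the index $i$. Convergence in $Q$-probability refers to the measure of the $i$-th problem. The following lemma uses the square root device of Kakutani (1948).

**Lemma 3.6.** *Let $T\to\infty$ and $j\in\mathbb N$. Consider a fixed finite number of positive $Q$-supermartingales $Z$, each with $T^{-1}(\log(Z_0/Z_T))^+\to0$ in $Q$-probability. Then there are deterministic times $k=k_i\in[0,T-j]$ such that $Z_{k+j}/Z_k\to1$ in $Q$-probability for each of them.*

*Proof.* Let $n=\lfloor T/j\rfloor$. For $1\le l\le n$ put $z_l:=Z_{lj}/Z_{(l-1)j}$ and $q_l:=\mathbb E^Q[\sqrt{z_l}\,|\,\mathcal F_{(l-1)j}]\in(0,1]$. Successive conditioning shows that $\sqrt{Z_T/Z_0}\,\prod_lq_l^{-1}$ has mean at most $1$. Therefore

$$\frac1n\sum_l(1-q_l)\le-\frac1n\sum_l\log q_l\to0$$

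in probability. The left side is bounded, so its mean tends to $0$. Moreover $\mathbb E^Q(\sqrt{z_l}-1)^2\le2\,\mathbb E^Q(1-q_l)$. Add these quantities over the given supermartingales and choose the $l$ with the smallest sum. $\square$

For the first period we write $Y_1=\phi(X_1)$, with the decreasing function $\phi:=J'_{T-1}/J_T'(1)$.

**Lemma 3.7.**

a) *$\log X_1$ is bounded in $Q$-probability, uniformly in $U$ and $T\ge1$.*

b) *Let $R<\infty$, and suppose that $\Lambda_1(R)\to0$ in $Q$-probability along a sequence of problems. Then $\Delta_1(T,R)\to0$, and $\phi(s)\to e^{-H(R)}s^{-R}$ locally uniformly on $(0,\infty)$.*

*Proof.* a) We have $\mathbb E^Q[1/X_1]=\mathbb EY_1\le1$, which controls the lower tail. It also gives $\phi(M)\le1/P(X_1\le M)$. Since $Q(X_1>M)\le\phi(M)\,\mathbb E[X_1;X_1>M]$, the claim follows from (2.2).

b) Choose $\delta_i\to0$ such that $A:=\{|\Lambda_1(R)|\le\delta_i\}$ satisfies $Q(A)\to1$. We show that

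$$X_1\to X_1(R)\quad\text{and}\quad Y_1\to Y_1(R)\quad\text{in }P\text{-probability.}\tag{3.3}$$

First let $R>0$. The variables $p:=X_1(R)/X_1$ and $q:=Y_1(R)/Y_1$ have $Q$-mean at most $1$, and $R\log p+\log q=-\Lambda_1(R)$. Hence

$$\mathbb E^Q\big[R(p-1-\log p)+(q-1-\log q);A\big]\le(R+1)Q(A^c)+\delta_i\to0 .$$

So $p,q\to1$ in $Q$-probability. As $pq=dQ_R/dQ$ on $\mathcal F_1$, the total variation distance between $Q$ and $Q_R$ on $\mathcal F_1$ tends to $0$. This proves (3.3).

Now let $R=0$. From $Q(A)=\mathbb E[X_1Y_1;A]$ we get $e^{-H(0)}\mathbb E[X_1;A]\to1$. On the other hand,

$$e^{-H(0)}\mathbb EX_1=1-\mathbb E\int_0^1e^{-tH(0)}X_t\,(\pi_0-\pi_t^T)\cdot\bar\mu\,dt\le1 .$$

By (2.2) and (A3), $\pi^T\to\pi_0$ in measure on $[0,1]$, and so $X_1\to X_1(0)$. Also $\mathbb E[X_1;A^c]\to0$, which gives $P(A)\to1$. Again (3.3) holds.

Lemma 2.3 now yields $\Delta_1(T,R)\to0$. The convergence of $\phi$ follows from (3.3), because $\phi$ is monotone and $X_1(R)$ has full support. $\square$

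**Proposition 3.8.** *Let $T\to\infty$ along a sequence of problems, and suppose that $\rho_T\to R\in[0,\infty]$ in $Q$-probability. Then $\Delta_1(T,R)\to0$.*

*Proof. The case $R<\infty$.* We write $\Lambda=\Lambda(R)$ and $\theta=1/(1+R)$.

*Step 1: the value function is almost of CRRA type at some time.* By Lemma 3.3 with $b=R+2$, we have $\Lambda_T(\rho_T)\le K\sqrt T$ with probability tending to $1$. Moreover,

$$\Lambda_T-\Lambda_T(\rho_T)=(R-\rho_T)\log X_T+T\big(H(R)-H(\rho_T)\big).$$

If $R>0$, then $T^{-1}\log X_T\to v(R)$. If $R=0$, the first term on the right is nonpositive with probability tending to $1$. In both cases $\Lambda_T^+/T\to0$ in $Q$-probability.

Lemma 3.6, applied to $e^{-\theta\Lambda}$, provides times $n=n_i\ge1$ with $\Lambda_n-\Lambda_{n-1}\to0$. By Lemma 2.1 we can apply Lemma 3.7 to the period $[n-1,n]$, conditionally on $\mathcal F_{n-1}$. Its two parts together show that

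$$G(s):=\frac{J'_{T-n}(sX_n)}{J'_{T-n}(X_n)}\to s^{-R}\quad\text{locally uniformly in }s>0,\text{ in }Q\text{-probability.}\tag{3.4}$$

*Step 2: back to the first period.* Fix $M>1$ and let $B:=\{1/M\le X_1\le M\}$. Let $x'$ minimize $s^R\phi(s)$ over $[1/M,M]$, and put

$$m:=R\log x'+\log\phi(x')+H(R).$$

Then $\Lambda_1\ge m$ on $B$.

Let $X'$ be the optimal wealth of an investor who starts at time $1$ with capital $x'$, and let $Y'_t:=J'_{T-t}(X_t')/J_T'(1)$. The ratios $\alpha:=X'/X$ and $\beta:=Y'/Y$ are $Q$-supermartingales on $[1,T]$. On $B$ we have $\alpha_1\le M^2$ and $\beta_1\le M^{2R}$. So $\alpha_n1_B$ and $\beta_n1_B$ are bounded in probability. Since $\beta_n=G(\alpha_n)$, (3.4) implies

$$(1-\alpha_n^R\beta_n)^+1_B\to0\quad\text{in }Q\text{-probability.}$$

Small values of $\alpha_n$ cause no difficulty here. For $R>0$ they are excluded by the bound on $\beta_n$, and for $R=0$ they give $\beta_n\ge1$. By (2.5),

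$$\mathbb E^Q\big[e^{-\theta(\Lambda_1-m)};B\big]=\mathbb E^Q\big[(\alpha_1^R\beta_1)^\theta;B\big]\ge\mathbb E^Q\big[(\alpha_n^R\beta_n)^\theta;B\big]\ge Q(B)-o(1).$$

Hence $(\Lambda_1-m)1_B\to0$ in $Q$-probability.

The second part of (2.6) gives $e^{\theta m}Q_R(B)\le1$. By (2.2) and Lemma 3.7 a), both $Q_R(B)$ and $Q(B)$ tend to $1$ as $M\to\infty$, uniformly in $i$. Therefore $\Lambda_1^+\to0$ in $Q$-probability. Together with $\mathbb E^Qe^{-\theta\Lambda_1}\le1$ this shows $\Lambda_1\to0$, and Lemma 3.7 b) gives the claim.

*The case $R=\infty$.* Now $(T^{-1}\log X_T-r)^+\to0$ in $Q$-probability. The main point is to prove that

$$J_T'(c)/J_T'(1)\to\infty\qquad\text{for every }c\in(0,1).\tag{3.5}$$

Suppose that this ratio is at most $C_0$ along a subsequence. Choose $c<c_1<c_2<1$ and $C_1$ such that $c/c_1+C_0/C_1<1$. Since $Q_1=P$ and $v(1)>r$, the law of large numbers allows us to fix $j\in\mathbb N$ with

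$$0<p:=P\big(e^{-rj}X_j(1)\le4\big)<\frac1{4C_1}.$$

Let $X'$ be the optimal wealth for the initial capital $c$, and define $Y',\alpha,\beta$ as in Step 2. Apply Lemma 3.6 to the supermartingales $e^{rt}/X_t$, $1+\alpha_t$ and $1+\beta_t$, and let $k$ be the resulting time. By Markov's inequality, the $Q$-probability of $\{\alpha_k\le c_1,\ \beta_k\le C_1\}$ is bounded away from $0$. For each $i$ we can therefore fix a history up to time $k$ in this event, in such a way that the three ratios in Lemma 3.6 tend to $1$ in conditional $Q$-probability. Note that $\beta_k\ge1$, because $\alpha_k<1$. Until the end of the proof of (3.5), all probabilities are conditional on these histories.

Put $\xi:=e^{-rj}X_{k+j}/X_k$ and $\eta:=e^{rj}Y_{k+j}/Y_k$, and define $\xi',\eta'$ likewise. Then $dQ/dP=\xi\eta$ on $\mathcal F_{k+j}$, and $\mathbb E\eta'\le1$. By the choice of the histories,

$$\xi\to1,\qquad\eta'/\eta\to1,\qquad\alpha_k(\xi'/\xi-1)\to0\qquad\text{in }Q\text{-probability.}\tag{3.6}$$

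With the decreasing function $\psi(s):=e^{rj}J'_{T-k-j}(e^{rj}X_ks)/J'_{T-k}(X_k)$ we have

$$\eta=\psi(\xi),\qquad\beta_k\eta'=\psi(\alpha_k\xi').$$

We bound $\psi(c_2)$ from below. Let $\zeta:=e^{-rj}X_{k+j}(1)/X_k(1)$. From $\mathbb E^Q[\zeta/\xi]\le1$ and (3.6) we get, for large $i$,

$$\tfrac12\le Q(\zeta\le4,\ c_2\le\xi\le2)\le2\psi(c_2)\,p.\tag{3.7}$$

Next we show that $P(\alpha_k\xi'\le c_2)\to1$ along a subsequence. If $\alpha_k\to0$ along a subsequence, this follows from (2.2). Otherwise $\xi'\to1$ in $Q$-probability. For every $\delta>0$ we then obtain

$$\mathbb E[\eta';\xi'>1-\delta]=\mathbb E^Q\Big[\frac{\eta'}{\xi\eta};\xi'>1-\delta\Big]\ge1-o(1),$$

so that $\mathbb E[\eta';\xi'\le1-\delta]\to0$. On $\{\xi'\le1-\delta\}$ we have $\eta'\ge\psi(c_2)/C_1\ge1$ by (3.7). Thus $P(\xi'\le1-\delta)\to0$. Lemma 2.3 with $R=\infty$ gives $\xi'\to1$ in $P$-probability, and the assertion follows from $\alpha_k\le c_1<c_2$.

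Along this subsequence,

$$C_1\ge\beta_k\,\mathbb E\eta'\ge\psi(c_2)\,P(\alpha_k\xi'\le c_2)\ge\frac{1-o(1)}{4p}.$$

This contradicts the choice of $j$ and proves (3.5).

Finally let $V(s):=(J_T(s)-J_T(1))/J_T'(1)$. Then $V(s)\le s$, and (3.5) implies $V(c)\to-\infty$ for every $c<1$. Holding the bond for one period shows that $J_{T-1}(s)\le J_T(e^{-r}s)$. Since $J_T(1)=\mathbb EJ_{T-1}(X_1)$, it follows that

$$0\le\mathbb E\,V(e^{-r}X_1)\le V(c)\,P(e^{-r}X_1\le c)+\mathbb EX_1 .$$

Hence $P(e^{-r}X_1\le c)\to0$ for every $c<1$. Lemma 2.3 gives $\Delta_1(T,\infty)\to0$. $\square$

*Proof of Theorem 3.1.* A *type* is a rational triple $(R_1,R_2,\delta)$ with $0<R_1<R_2$ and $0<3\delta<R_2-R_1$. We say that a probability measure on $[0,\infty]$ has this type if it gives mass at least $\delta$ to each of $[0,R_1]$ and $[R_2,\infty]$. Call $T$ *exceptional* for $U$ if $\min_R\Delta_1(T,R)>\varepsilon$.

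There are a number $T_0$ and finitely many types such that, for every $U$ and every exceptional $T\ge T_0$, the $Q$-law of $\rho_T$ has one of these types. To see this, enumerate all types. If the assertion failed, there would be exceptional problems $(U_i,T_i)$ with $T_i\ge i$ whose law has none of the first $i$ types. Every weak limit point of these laws is a Dirac measure. This contradicts Proposition 3.8.

It remains to cover the horizons of one fixed type $(R_1,R_2,\delta)$. Apply Lemma 3.5 to $R_1+\delta<R_2-\delta$ with $\gamma=c/2$. Apply Lemma 3.4 with $\bar R=R_2$. Choose $b$, and then $t_0\ge2$, large enough for both lemmas.

Let $T$ be of the given type and let $k\in[ct_0,cT]$. Pick $t\in\{T,T/2,\dots\}$ with $ct/2<k\le ct$. Then $t\ge t_0$. The event of Lemma 3.4 intersects $\{\rho_T\le R_1\}$. At a point of the intersection, $y:=\log X_t$ satisfies $y\ge tv(R_1+\delta)$. We use Lemma 3.3 for the horizon $T+k$ and the time $t+k$, followed by Lemma 3.5 a) and Lemma 3.4 (ii). This gives

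$$a(T+k)\ge\log J'_{T-t}(e^y)+\Phi(t+k,y)-K\sqrt{t+k}\ge a(T)+kh_1-C\sqrt k.\tag{3.8}$$

The event also intersects $\{\rho_T\ge R_2\}$, where $rt-\sqrt t\le\log X_t\le tv(R_2-\delta)$. The same argument with Lemma 3.5 b) yields

$$a(T-k)\ge a(T)-kh_2-C\sqrt k.\tag{3.9}$$

Now suppose that $T$ and $T+k$ both have the given type, with $k\in[ct_0,cT]$. Adding (3.8) for $T$ and (3.9) for $T+k$ gives

$$k(h_1-h_2)\le2C\sqrt k .$$

So there is a constant $k_0$ such that two horizons of this type in $[S,2S]$ which are at distance at most $cS$ are in fact at distance at most $k_0$. Consequently $\lceil1/c\rceil$ intervals of length $k_0$ cover all of them. Summing over the finitely many types, and covering $[0,T_0]$ separately, completes the proof. $\square$

*Proof of Theorem 3.2.* Let $\lambda_T$ be the average of the $Q$-law of $\rho_T$ and the Dirac measure at $R^*(T)$. As before, Proposition 3.8 and the continuity of $R\mapsto\pi_R$ reduce the problem to those $T$ for which $\lambda_T$ has one fixed type $(R_1,R_2,\delta)$. Apply Lemma 3.5 to $R_1<R_2$ with an arbitrary $\gamma\in(0,c)$, and take $b$ large.

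Put $F(T):=\min\{a(T),\max\Psi_T\}$. For $y\ge Tv(b)+K\sqrt T$ we have

$$\log U'(e^y)+\Phi(T,y)\le F(T)+K\sqrt T.\tag{3.10}$$

Indeed, with $a(T)$ in place of $F(T)$ this is Lemma 3.3. Moreover, the left side equals $\Psi_T(R)$ if $y=Tv(R)$ with $R\le b$, and it is at most $\Psi_T(0)$ if $y>Tv(0)$.

The left side of (3.10) is at least $F(T)-\sqrt T$ for two kinds of points. One is $y=\log X_T$ on the event of Lemma 3.4. The other is $y=Tv(R^*(T))$, because $\Phi(T,Tv(R))\ge T\ell(R)$ for all $R\in[0,\infty]$. If $\lambda_T$ has the given type, one of these points lies in $[Tv(R_1),\infty)$ and another lies in $[rT-\sqrt T,Tv(R_2)]$.

For large $T$ it follows that (3.8) and (3.9) hold for $k\in[\gamma T,cT]$, with $F$ in place of $a$ and with $C$ depending on $\gamma$. For large $S$, two horizons of this type in $[S,2S]$ therefore cannot have a distance in $[2\gamma S,cS]$. All of them are covered by $\lceil1/c\rceil$ intervals of length $2\gamma S$. Since $c$ does not depend on $\gamma$, the theorem follows. $\square$

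**Remark 3.9.** Let $U\in C^2$ and $0<R^*(T)<\infty$. Differentiating $\Psi_T$ with respect to $v(R)$ shows that $R^*(T)$ equals the Arrow–Pratt measure $-wU''(w)/U'(w)$ at the wealth $w=xe^{Tv(R^*(T))}$. For comparison, one step of Howard's algorithm, started from the bond in a Black–Scholes market, uses the Arrow–Pratt measure at $xe^{rT}$; see Remark 4.2 in Bäuerle and Rieder (2012).

## 4. APPLICATIONS

We keep the assumptions (A1)–(A3) and address three questions:

- Which strategies can be optimal for all horizons at once?
- When are there no exceptional horizons?
- Can the order $\log S$ in Theorem 3.1 be improved?

The first question is that of myopic behaviour, which goes back to Mossin (1968). The next theorem answers it for one given market and one initial wealth.

**Theorem 4.1.** *Let $U$ be a utility function and $x>0$. Suppose that a strategy $(\pi_t)_{t\ge0}$ is optimal for every integer horizon. Then there is an $R\in[0,\infty)$ such that $\pi_t=\pi_R$ holds $P\otimes dt$-almost everywhere.*

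*Proof.* Fix $\tau>0$. The number $\min_R\Delta_\tau(T,R)$ is the same for all integers $T\ge\tau$. By Theorem 3.1 it must be zero. So $\pi$ equals some $\pi_R$ on $[0,\tau]$, and this vector does not depend on $\tau$. If it were $0$, then (2.4) would give $\mathbb EX_T(0)\le e^{rT}$, contradicting (A3). $\square$

**Remark 4.2.** The utility function in Theorem 4.1 need not be CRRA. In fact, Theorem 4.3 of Bäuerle and Rieder (2012) does not extend to jumps in both directions.

Take $d=1$, $D=[0,1]$ and $\nu=3\delta_1+2\delta_{-2/3}$. Choose $\omega>0$ with $\sin(\omega\log\frac32)=-1$, and let $\sigma^2=8/\omega$ and $\bar\mu=\sigma^2/2+5/3$. The function

$$f(s):=\bar\mu+\tfrac12\sigma^2s+\int z\big((1+z/2)^s-1\big)\nu(dz)$$

satisfies

$$f(-1)=0,\qquad f(-1\pm\mathrm i\omega)=\pm\mathrm i\big(\tfrac12\sigma^2\omega+4\sin(\omega\log\tfrac32)\big)=0 .$$

Let $U(x)=\log x+\epsilon\sin(\omega\log x)$ with a small $\epsilon>0$. The value of the strategy $\pi\equiv\frac12$ has the form $\log x+c_T+\epsilon\operatorname{Im}(w_Tx^{\mathrm i\omega})$ with $|w_T|\le1$. It is concave, and its derivative is a linear combination of $x^{-1}$ and $x^{-1\pm\mathrm i\omega}$.

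A term $x^s$ in this derivative contributes $x^{s+1}f(s)$ to the derivative of the generator with respect to the fraction, evaluated at $\frac12$. So $\frac12$ maximizes the generator and the strategy cannot be improved. By the verification argument in Theorem 3.1 of Bäuerle and Rieder (2012), it is optimal for all $x$ and $T$.

The next result gives the classical turnpike conclusion in our market. Its hypothesis holds in particular when $U'$ is regularly varying with negative index.

**Theorem 4.3.** *Suppose that $\log U'(w)/\log w\to-R$ as $w\to\infty$, where $0<R<\infty$. Then $\Delta_\tau(T,R)\to0$ as $T\to\infty$, for all $x,\tau>0$.*

*Proof.* Let $x=\tau=1$ and take $b>2R$ large. Apply Lemma 3.3 with $t=T$ and $y=Tv(R)$. This gives $a(T)\ge TH(R)-o(T)$.

By Lemma 3.4 (i) and (ii), with $Q$-probability tending to $1$ we therefore have

$$(R'-R+o(1))\,T^{-1}\log X_T+H(R')\ge H(R)-o(1)\qquad\text{for all }R'\in[0,b].$$

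Taking $R'=R\pm h$ and letting $h\downarrow0$ shows that $T^{-1}\log X_T\to-H'(R)=v(R)$ in $Q$-probability. Now apply Proposition 3.8. $\square$

In general, exceptional horizons do occur at a logarithmic frequency, even without jumps.

**Theorem 4.4.** *Let $d=1$, $\nu=0$ and $D=[0,1]$. There are $q>1$ and a utility function, with relative risk aversion bounded and bounded away from zero, such that for $x=1$*

$$\liminf_{j\to\infty}\ \min_{R\in[0,\infty]}\Delta_1(q^j,R)>0 .$$

*Proof.* Let $Z:=Y(\infty)$ be the state price density. Fix $\bar\mu/\sigma^2<R_1<R_2$. Then $p_l:=\pi_{R_l}=\bar\mu/(\sigma^2R_l)\in(0,1)$ and $Y(R_l)=Z$ for $l=1,2$. Put

$$I_T(y):=\frac12\sum_{l=1}^2\big(e^{TH(R_l)}y\big)^{-1/R_l},\qquad\bar X:=\frac12\big(X(R_1)+X(R_2)\big),$$

so that $I_T(Z_T)=\bar X_T$. The function $I_T$ is the inverse of $U_T'$ for a utility function $U_T$ with relative risk aversion in $[R_1,R_2]$.

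Let $q>1+\sigma^2/r$. For $T=q^j$, $j\in\mathbb N$, the intervals $A_T:=[e^{rT},e^{(r+\sigma^2)T}]$ are disjoint. Choose $U$ such that its relative risk aversion is continuous, takes values in $[R_1,R_2]$, and agrees with that of $U_T$ on each of these intervals.

Fix $T=q^j$. Multiply $U$ by a constant such that $U'=U_T'$ on $A_T$, and let $I$ be the inverse of $U'$. The two terms of $I_T$ are equal at the wealth $e^{(r+\sigma^2p_1p_2/2)T}\in A_T$. Above this level the first term is the larger one, and below it the second. The bounds on the risk aversion of $U$ therefore imply $I\le2I_T$ everywhere.

Under $Q_{R_l}$ we have $T^{-1}\log\bar X_T\to r+\sigma^2p_l^2/2$ in probability. Hence

$$\mathbb E\big[Z_T\,|I(Z_T)-\bar X_T|\big]\le\mathbb E\big[Z_T\bar X_T;\ \bar X_T\notin A_T\big]=\frac12\sum_{l=1}^2Q_{R_l}(\bar X_T\notin A_T)\to0 .$$

Without constraints, the optimal terminal wealth is $X_T=I(yZ_T)$, where $y$ is determined by $\mathbb E[Z_TX_T]=1$; see Karatzas and Shreve (1998), Chapter 3. The elasticity of $I$ lies in $[-1/R_1,-1/R_2]$, and so does the elasticity of $X_t$ as a function of $Z_t$. Thus the optimal fraction lies in $[p_2,p_1]\subset D$, and $X$ is also optimal under the constraint.

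The difference $I(yZ_T)-I(Z_T)$ has a constant sign. Therefore

$$\mathbb E\big[Z_T\,|X_T-I(Z_T)|\big]=\big|1-\mathbb E[Z_TI(Z_T)]\big|\to0 .$$

Since $ZX$ and $Z\bar X$ are martingales, it follows that $X_1\to\bar X_1$ in probability as $j\to\infty$.

If the lower limit in the theorem were zero, $\bar X_1$ would be the wealth of a constant strategy. This is impossible, because $\log\bar X_1$ is a strictly convex function of $W_1$. $\square$

## 5. APPENDIX

*Proof of Lemma 2.1.* By Jensen's inequality, $U(xe^{rT})\le J_T(x)\le U(xe^{TH(0)})$, so $J_T$ is finite.

The wealth is a continuous affine function of the invested amounts $\vartheta=X_-\pi\in L^2(P\otimes dt)$. By (2.2), the amounts which satisfy $\vartheta\in X_-D$ form a bounded, closed and convex set. On this set the expected utility is concave, and it is upper semicontinuous by Fatou's lemma. Hence the supremum is attained.

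Strict concavity of $U$ makes the optimal terminal wealth unique, and (2.3) then makes the strategy unique. Clearly $J_T$ is strictly increasing. Different initial wealths thus have different optimal terminal wealths, and averaging these shows that $J_T$ is strictly concave.

Comparing $X$ with $X+\epsilon X^\pi$ and using monotone convergence gives

$$J_T'(x+)\ge\mathbb E[X^\pi_TU'(X_T)].$$

Next let $0<\delta<x$ and compare $X$ with $(1-\epsilon)X+\epsilon\delta X(\infty)$. The difference quotients of the utility are monotone in $\epsilon$, and they are bounded below by the integrable variable $U(\delta e^{rT})-U(X_T)$. This yields

$$(x-\delta)J_T'(x-)\le\mathbb E[X_TU'(X_T)].$$

Letting $\delta\downarrow0$, we obtain $xJ_T'(x-)\le\mathbb E[X_TU'(X_T)]\le xJ_T'(x+)$. So the concave function $J_T$ is continuously differentiable, and (2.4) holds together with the case of equality.

The last assertion is Bellman's principle. Freezing the path of $L$ up to time $s$ turns a strategy into a strategy for the independent copy $L_{s+\cdot}-L_s$. Conversely, since the value functions are continuous and increasing, an almost optimal continuation can be selected by rounding $X_s$ down to a countable grid. $\square$

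*Proof of Lemma 2.2.* a) The integrand in $g_R$ is nonpositive. By Fatou's lemma, $(R,\pi)\mapsto g_R(\pi)$ is upper semicontinuous. For $0<\lambda<1$ the function $R\mapsto g_R(\lambda\pi)$ is continuous, and $g_R(\lambda\pi)\ge\lambda g_R(\pi)+(1-\lambda)r$. Since the maximizer is unique, it follows that $\pi_R$, $g_R(\pi_R)$ and $H(R)$ are continuous on $[0,\infty)$.

The derivative of $\lambda\mapsto g_R(\lambda\pi_0)$ at $0$ is $\pi_0\cdot\bar\mu>0$. So $\pi_R\ne0$, and the Brownian part gives $X_t(R)$ full support. From

$$0\le g_R(\pi_R)-r\le\pi_R\cdot\bar\mu-\tfrac R2|\sigma^\top\pi_R|^2$$

we see that $\pi_R$ and $g_R(\pi_R)-r$ are $O(1/R)$ as $R\to\infty$. In particular, $H(R)+rR$ is bounded.

c) The measure $Q_R$ is an Esscher transform of the Lévy process $\log X(R)$. Under it, $\log X(R)$ is again a Lévy process, with the same Gaussian variance $|\sigma^\top\pi_R|^2$. Moreover,

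$$\mathbb E^{Q_R}[1/X_1(R)]\le1,\qquad\mathbb E^{Q_R}X_1(R)=e^{-H(R)}\mathbb EX_1(R)^{2-R}\le e^{-H(R)}\mathbb EX_1(R)^2+1 .$$

So the exponential moment of $|\log X_1(R)|$ is bounded for $R\in[0,b]$. This proves c). Together with a) and Scheffé's lemma, it also shows that $v$ is continuous on $[0,\infty)$.

b) Let $R,R'\in[0,b]$ and $\theta=1/(1+b)$. Apply (2.6) to the pair $(X(R),Y(R))$ and the parameter $R'$. Separating the Gaussian part and using Jensen's inequality for the rest, we get

$$\theta\big(H(R')-H(R)\big)\ge\log\mathbb E^{Q_R}X_1(R)^{-\theta(R'-R)}\ge-\theta(R'-R)v(R)+\tfrac12\theta^2(R'-R)^2|\sigma^\top\pi_R|^2 .$$

By a), this is the asserted inequality. It implies that $v$ is strictly decreasing and, since $v$ is continuous, that $H'=-v$. Boundedness of $H(R)+rR$ then gives $v(R)\to r$ as $R\to\infty$.

d) By b), $\ell(R)=\min_{R'\ge0}(R'v(R)+H(R'))$. This function is nonincreasing in $R$, and it is bounded below by $\inf_{R'}(rR'+H(R'))>-\infty$. So it has a finite limit at infinity. $\square$
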